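# A SHORT PROOF OF THE ASYMPTOTIC PROPERTIES OF MAXIMUM COLLECTIVE CONDITIONAL LIKELIHOOD ESTIMATORS FOR NAIVE BAYES CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive Bayes classifier can be trained by maximizing the collective conditional likelihood of the class given the attributes. Wijayatunga and Mase showed that the resulting estimator is strongly consistent if the parameter is identifiable, and asymptotically normal if moreover an information matrix is non-singular.

We derive both results from one lemma on reweighting the attributes. The lemma shows that the identifiability condition holds only when every attribute is constant. Under that condition the estimator is a sample mean, and the two results become the strong law of large numbers and the central limit theorem.

The same lemma gives short proofs for arbitrary attributes. With neither assumption, a normalized version of the estimator is strongly consistent and asymptotically normal, and so are the estimated class probabilities.

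## 1. Introduction

A Bayesian network classifier predicts a class variable from attribute variables by means of a factorized joint density. In the naive Bayes classifier the attributes are independent given the class, so only the parameters have to be learned; see Friedman et al. (1997). Since prediction uses only the conditional density of the class, one may choose the parameters to maximize the collective conditional likelihood (CCL). This approach is studied in Ng and Jordan (2001), Greiner et al. (2005) and Roos et al. (2005).

Wijayatunga and Mase (2007) proved the strong consistency and the asymptotic normality of the maximum CCL estimator (MCCLE). For the first they adapt the covering argument of Wald (1949), and for the second they verify the hypotheses of Theorem 5.41 of van der Vaart (1998). They give examples violating their two assumptions, but expect such cases to be exceptional. Two other routes are available. One is the theory of multinomial models of Cramér (1946), Rao (1957) and Birch (1964). The other is the equivalence of the conditional model with logistic regression (Roos et al. (2005)), followed by the theory of generalized linear models (Fahrmeir and Kaufmann (1985)).

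All of these routes analyze an implicitly defined maximizer. We show that, under the hypotheses of Wijayatunga and Mase, the maximizer can be written down. Our Theorems 1 and 3 contain their theorems of the same numbers, and the proofs need no compactness argument, Taylor expansion or general theorem on estimators. The reason is that their identifiability condition fails as soon as one attribute has two states. We therefore also prove Theorems 2 and 4, which hold for arbitrary attributes and imply the original results a second time, without appeal to this degeneracy.

The reweighting in Lemma 1 is a known device. For two classes it appears in Varando et al. (2018, proof of Theorem 1 and Section 4.1), and the redundancy of the parameters is implicit in the equivalence with logistic regression. We have not seen it used to obtain the proofs given here. In Theorems 2 and 4 we combine it with three classical ideas: the reference class of logistic regression, proving convergence of fitted probabilities before that of parameters (Rao (1957), Birch (1964)), and linearizing the likelihood equation (Cramér (1946)). For consistency without identifiability in general, see Redner (1981).

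Let $X=(X_0,X_1,\dots,X_n)$, where the class $X_0$ and the attributes $X_1,\dots,X_n$ have state spaces $\mathcal X_i=\{1,\dots,a_i\}$. Write $x=(x_0,x_{[n]})$ for a point of $\mathcal X=\mathcal X_0\times\cdots\times\mathcal X_n$. The model and its conditional densities are

$$p_\theta(x)=p_\theta(x_0)\prod_{i=1}^n p_\theta(x_i\mid x_0),\qquad q_\theta(x)=p_\theta(x_0\mid x_{[n]})=\frac{p_\theta(x)}{p_\theta(x_{[n]})}.$$

The parameter $\theta$ lists the probabilities $p_\theta(x_0)$ with $x_0<a_0$ and $p_\theta(x_i\mid x_0)$ with $x_i<a_i$. It ranges over a product $\Theta$ of closed simplices, whose interior $\Theta^o$ consists of the parameters with $p_\theta>0$. On the boundary we read $0/0$ as $0$, a case which never arises in Theorems 1 and 3.

Throughout, as in Wijayatunga and Mase (2007), the data $X^{(1)},X^{(2)},\dots$ are iid with true parameter $\theta^*\in\Theta^o$. Probabilities and expectations refer to $\theta^*$. An MCCLE $\hat\theta_N$ is any maximizer over $\Theta$, chosen as a function of the sample, of

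$$CCL_N(\theta)=\prod_{j=1}^N q_\theta(X^{(j)}).$$

We shall use the information inequality, a consequence of $\log t\le t-1$. It says that for probability densities $f,g$ on a finite set, $\sum_{u:f(u)>0}f(u)\log\{g(u)/f(u)\}\le0$, with equality only if $g=f$.

## 2. Strong consistency of MCCLE

We begin by determining what the identifiability condition means.

**Assumption 1** (Identifiability Condition). The map $\theta\mapsto q_\theta$ is one-to-one.

We need this only on $\Theta^o$. The next lemma says that the densities of the attributes within class 1 can be changed at will without changing the classifier.

**Lemma 1.** *Let $\theta\in\Theta^o$, and let $r_i$ be a positive probability density on $\mathcal X_i$ for $i=1,\dots,n$. The density proportional to*

$$\frac{q_\theta(x_0,x_{[n]})}{q_\theta(1,x_{[n]})}\prod_{i=1}^n r_i(x_i)\tag{1}$$

*is $p_{\theta'}$ for some $\theta'\in\Theta^o$. It satisfies $q_{\theta'}=q_\theta$ and $p_{\theta'}(x_i\mid 1)=r_i(x_i)$.*

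*Proof.* Expression (1) equals

$$\frac{p_\theta(x_0)}{p_\theta(1)}\prod_{i=1}^n\frac{p_\theta(x_i\mid x_0)\,r_i(x_i)}{p_\theta(x_i\mid 1)}.$$

For each $x_0$ this is a product of positive functions of single attributes, so after normalization it is a positive naive Bayes density. For $x_0=1$ it is $\prod_i r_i(x_i)$. Finally, (1) is $q_\theta(x)$ times a factor free of $x_0$, and this factor cancels on conditioning on $x_{[n]}$. □

**Theorem 1.** *Assumption 1 holds if and only if $a_1=\dots=a_n=1$. Under this assumption,*

$$\hat\theta_N=\frac1N\sum_{j=1}^N Y(X^{(j)}),\qquad\text{where } Y(x)=(\mathbb 1_{x_0=c})_{1\le c<a_0},\tag{2}$$

*and $\hat\theta_N\to\theta^*$ almost surely.*

*Proof.* If $a_i\ge2$ for some $i\ge1$, two choices of $r_i$ in Lemma 1 give two parameters with the same conditional density, so Assumption 1 fails.

Otherwise $\theta$ consists of the class probabilities alone and $q_\theta(x)=p_\theta(x_0)$, so Assumption 1 holds. By the information inequality, the unique maximizer of $CCL_N(\theta)=\prod_jp_\theta(X_0^{(j)})$ is the vector (2) of class frequencies. Since $\boldsymbol E\{Y(X)\}=\theta^*$, the strong law of large numbers finishes the proof. □

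**Remark 1.** When some attribute has two or more states, identifiability fails at every point of $\Theta^o$. For example, let $n=1$ and $a_0=a_1=2$. The values $(1/2,1/3,2/3)$ and $(4/9,1/2,4/5)$ of $(\theta_{x_0=1},\theta_{x_1=1|x_0=1},\theta_{x_1=1|x_0=2})$ both give $q_\theta(1,1)=1/3$ and $q_\theta(1,2)=2/3$. Assumption 1 cannot simply be deleted from the consistency statement either, because Lemma 1 turns an interior MCCLE into another one with arbitrary $r_i$.

To treat arbitrary attributes, we remove this freedom by taking the $r_i$ uniform. Let $H$ be the set of $\eta\in\Theta^o$ such that $p_\eta(x_i\mid1)=1/a_i$ for all $i\ge1$ and all $x_i$. Omitting these fixed coordinates, we regard $H$ as an open convex subset of $\mathbb R^d$, where $d=(a_0-1)\{1+\sum_{i=1}^n(a_i-1)\}$.

For a positive function $q$ on $\mathcal X$, form the density proportional to $q(x)/q(1,x_{[n]})$. Let $G(q)\in H$ list the $d$ corresponding marginal and conditional probabilities of this density. The map $G$ is rational with positive denominators, hence smooth, and

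$$q_{G(q_\theta)}=q_\theta\quad(\theta\in\Theta^o),\qquad G(q_\eta)=\eta\quad(\eta\in H).\tag{3}$$

The first identity is Lemma 1. The second holds because $q_\eta(x)/q_\eta(1,x_{[n]})=p_\eta(x)/p_\eta(1,x_{[n]})$, and the last denominator does not depend on $x$.

Put $\eta^*=G(q_{\theta^*})$, and call $\hat\eta_N=G(q_{\hat\theta_N})$ the *normalized MCCLE*. On samples where an estimator is undefined, give it any fixed value. Under Assumption 1, (3) shows that normalization changes no point of $\Theta^o$. Hence the next theorem also contains the original consistency result.

**Theorem 2.** *Let $a_1,\dots,a_n$ be arbitrary. Almost surely, for all large $N$ an MCCLE exists and every MCCLE lies in $\Theta^o$. Moreover $q_{\hat\theta_N}\to q_{\theta^*}$ and $\hat\eta_N\to\eta^*$ almost surely.*

*Proof.* Let $f_N(x)$ be the relative frequency of $x$ in the sample. We work on the almost sure event that $f_N\to p_{\theta^*}$, and take $N$ so large that every $x$ has been observed.

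Put $b=CCL_N(\theta^*)>0$. If $CCL_N(\theta)\ge b$, then $b\le q_\theta(x)\le1$ for all $x$. Hence $\theta\in\Theta^o$, and $G(q_\theta)$, which has the same CCL, lies in the compact set $\{\eta\in H:p_\eta\ge b^2/|\mathcal X|\}$. A maximizer over this set is therefore an MCCLE.

Let $q$ be a limit point of the bounded sequence $q_{\hat\theta_N}$. By maximality, $\sum_xf_N(x)\log\{q_{\hat\theta_N}(x)/q_{\theta^*}(x)\}\ge0$. Passing to the limit, with $\log0=-\infty$, gives

$$\sum_{x_{[n]}}p_{\theta^*}(x_{[n]})\sum_{x_0}q_{\theta^*}(x)\log\frac{q(x)}{q_{\theta^*}(x)}\ge0.$$

The information inequality, applied to each inner sum, forces $q=q_{\theta^*}$. Thus $q_{\hat\theta_N}\to q_{\theta^*}$, and $\hat\eta_N\to\eta^*$ by the continuity of $G$. □

## 3. Asymptotic normality of the MCCLE

We turn to the limit distribution. Write $\psi_\theta(x)=\frac{\partial}{\partial\theta}\log q_\theta(x)$ and $V_{\theta^*}=\boldsymbol E\{\dot\psi_{\theta^*}(X)\}$, where a dot denotes differentiation in the parameter. The second hypothesis of Wijayatunga and Mase is the following.

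**Assumption 2** (Non-singularity). $V_{\theta^*}$ is invertible.

**Remark 2.** The two assumptions are equivalent. One implication is part of the next theorem, and the other is in Appendix A.

**Theorem 3.** *Under Assumption 1, Assumption 2 holds and, for every $N$,*

$$\sqrt N(\hat\theta_N-\theta^*)=-V_{\theta^*}^{-1}\frac1{\sqrt N}\sum_{j=1}^N\psi_{\theta^*}(X^{(j)}).\tag{4}$$

*This sequence converges in distribution to the normal law with mean zero and covariance matrix*

$$V_{\theta^*}^{-1}\,\boldsymbol E\{\psi_{\theta^*}(X)\psi_{\theta^*}(X)^T\}\,V_{\theta^*}^{-1}.$$

*Proof.* By Theorem 1 we have $q_\theta(x)=p_\theta(x_0)$, so the $c$-th component of $\psi_\theta(x)$ is $\mathbb 1_{x_0=c}/\theta_c-\mathbb 1_{x_0=a_0}/p_\theta(a_0)$. With $e=(1,\dots,1)^T$, this reads

$$\psi_\theta(x)=A_\theta\{Y(x)-\theta\},\qquad A_\theta=\operatorname{diag}(1/\theta_c)+\frac{ee^T}{p_\theta(a_0)}.$$

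Differentiating and using $\boldsymbol E\{Y(X)\}=\theta^*$ gives $V_{\theta^*}=-A_{\theta^*}$, which is negative definite. Hence $-V_{\theta^*}^{-1}\psi_{\theta^*}(x)=Y(x)-\theta^*$, and (4) is a restatement of (2). The summands in (4) are iid, bounded and centered, so the central limit theorem applies. □

Thus the $o_P(1)$ remainder in the original statement is identically zero.

For arbitrary attributes we differentiate in the $d$ coordinates of $H$ only. Put $\phi_\eta(x)=\frac{\partial}{\partial\eta}\log q_\eta(x)$, which is smooth on $H$, and $J=-\boldsymbol E\{\dot\phi_{\eta^*}(X)\}$. Under Assumption 1, (3) gives $H=\Theta^o$, so that $\phi=\psi$ and $J=-V_{\theta^*}$. Hence the next theorem also contains the original normality result.

**Theorem 4.** *Let $a_1,\dots,a_n$ be arbitrary. Then $J=\boldsymbol E\{\phi_{\eta^*}(X)\phi_{\eta^*}(X)^T\}$, this matrix is positive definite, and*

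$$\sqrt N(\hat\eta_N-\eta^*)=J^{-1}\frac1{\sqrt N}\sum_{j=1}^N\phi_{\eta^*}(X^{(j)})+o_P(1).$$

*This sequence converges in distribution to the normal law with mean zero and covariance matrix $J^{-1}$.*

*Proof.* Differentiating $\sum_{x_0}q_\eta(x)=1$ once and twice gives

$$\sum_{x_0}q_\eta\phi_\eta=0,\qquad\sum_{x_0}q_\eta(\dot\phi_\eta+\phi_\eta\phi_\eta^T)=0.$$

Since $q_{\eta^*}$ is the true conditional density, $\phi_{\eta^*}(X)$ has mean zero and covariance matrix $J$. If $v^TJv=0$, then $v^T\phi_{\eta^*}(x)=0$ for all $x$, so the derivative of $q_\eta$ at $\eta^*$ in the direction $v$ vanishes. The chain rule applied to $G(q_\eta)=\eta$ then gives $v=0$. Thus $J$ is positive definite.

Almost surely, for all large $N$ the point $\hat\eta_N$ maximizes $CCL_N$ on the open convex set $H$, so $\sum_xf_N(x)\phi_{\hat\eta_N}(x)=0$. Therefore

$$\frac1N\sum_{j=1}^N\phi_{\eta^*}(X^{(j)})=J_N(\hat\eta_N-\eta^*),\qquad J_N=-\sum_xf_N(x)\int_0^1\dot\phi_{\eta^*+t(\hat\eta_N-\eta^*)}(x)\,dt.$$

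The last sum has finitely many terms, so $J_N\to J$ almost surely by Theorem 2. Multiply by $\sqrt N J_N^{-1}$ and apply the central limit theorem and Slutsky's lemma. □

**Corollary 1.** *For arbitrary attributes and any choice of MCCLE, the vector $\sqrt N(q_{\hat\theta_N}-q_{\theta^*})$ is asymptotically normal with mean zero. The $(x,x')$ entry of the limiting covariance matrix is*

$$q_{\theta^*}(x)\,q_{\theta^*}(x')\,\phi_{\eta^*}(x)^TJ^{-1}\phi_{\eta^*}(x').$$

*Proof.* By (3) and Theorem 2, almost surely $q_{\hat\theta_N}=q_{\hat\eta_N}$ for all large $N$. The gradient of $q_\eta(x)$ at $\eta^*$ is $q_{\theta^*}(x)\phi_{\eta^*}(x)$, so Theorem 4 and the delta method give the result. □

## 4. Conclusion

The conditional density of a naive Bayes classifier places no restriction on the densities of the attributes within a reference class. This fact reduces the two theorems of Wijayatunga and Mase to limit theorems for a sample mean. It also shows that their hypotheses exclude every classifier with a non-constant attribute.

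Fixing the reference densities loses no positive conditional density, and it makes the parameter an explicit smooth function of the classifier. Identifiability and non-singularity are then automatic, and both asymptotic properties hold for every interior true parameter. Corollary 1 answers affirmatively the closing question of Wijayatunga and Mase (2007), on the asymptotic normality of the estimated class probabilities.

## Appendix A

This appendix completes Remark 2. It is not used in the proofs above.

**Lemma 2.** *If $a_i\ge2$ for some $i\ge1$, then $V_{\theta^*}$ is singular for every $\theta^*\in\Theta^o$.*

*Proof.* Let $B$ be the Jacobian matrix of $\theta\mapsto G(q_\theta)$ at $\theta^*$. Differentiate $\log q_\theta=\log q_{G(q_\theta)}$ twice and take expectations. Since $\boldsymbol E\{\phi_{\eta^*}(X)\}=0$, the result is $V_{\theta^*}=-B^TJB$. This matrix has rank at most $d$, whereas its order is $d+\sum_{i=1}^n(a_i-1)>d$. □
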